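# Non-Transient Equilibria of the Max-Distance Network Creation Game Are Trees for Every α > 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-distance network creation game, each of $n$ agents buys incident edges at price $\alpha$ and also pays its maximum distance to the other agents. Wang proved that all Nash equilibria are trees for $\alpha>19$. We determine the exact threshold for the tree conjecture in its original form, which concerns *non-transient* equilibria: those that no sequence of cost-neutral deviations can destabilize. For $\alpha>1$, every non-transient equilibrium, and hence every strict one, is a tree of diameter at most $4$. For every $\alpha\le1$, some non-transient equilibrium has a cycle. For fixed $\alpha>1$, the price of anarchy of non-transient equilibria tends to $(\alpha+4)/(\alpha+2)$ as $n$ grows. We also strengthen Wang's theorem by weakening its hypotheses: if no agent can gain more than $\varepsilon$ and $\alpha>3+\varepsilon+5\lfloor\varepsilon\rfloor$, then the network is a tree. Linear growth in $\varepsilon$ is necessary.

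## 1 Introduction

Communication and social networks are built by participants who each pay for their own links. Fabrikant et al. [5] modeled this as a game in which vertices buy edges at price $\alpha$ in order to be close to one another. In the max-distance version of Demaine et al. [4], an agent pays for its edges and for its distance to the farthest agent.

A central question is how expensive edges must be before stable networks have no cycles. Fabrikant et al. called an equilibrium *transient* if a sequence of deviations, each leaving the deviator's cost unchanged, leads to a non-equilibrium. For the sum-distance game, they conjectured that all non-transient equilibria are trees once $\alpha$ exceeds some constant. That conjecture is false [1]. Its max-distance analogue is true: Mihalák and Schlegel [7] showed that all equilibria are trees for $\alpha>129$, and Wang [9] lowered the bound to $19$. We know of no better published bound, even for strict equilibria.

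Our main result is that the optimal constant for non-transient equilibria is $1$ (Theorem 1). The proof is constructive. In any connected network with a cycle, at most $n^3$ swaps, none of which hurts the agent making it, allow some agent to save an edge while its usage cost rises by at most one. Non-transience is needed at these prices, since a $5$-cycle is an equilibrium for $1<\alpha\le2$.

Our second result assumes no refinement. It shows that the tree structure persists when agents ignore gains of up to $\varepsilon$ (Theorem 2), and its case $\varepsilon=0$ contains Wang's theorem. Finally, we find the asymptotically exact price of anarchy of non-transient equilibria for $\alpha>1$ (Theorem 3).

**Table 1.** Prices that force trees.

| Equilibria | All are trees if | Example with a cycle | Reference |
|---|---|---|---|
| Nash | $\alpha>129$ | $\alpha\le1$ | [7] |
| Nash | $\alpha>19$ | | [9] |
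| non-transient Nash | $\alpha>1$ | every $\alpha\le1$ | Theorem 1 |
| additive $\varepsilon$-Nash | $\alpha>3+\varepsilon+5\lfloor\varepsilon\rfloor$ | $\alpha=3+\varepsilon+3\lfloor\varepsilon\rfloor$ | Theorem 2 |

## 2 Related Work

After the counterexample of Albers et al. [1], work on the sum-distance game turned to prices linear in $n$. Mihalák and Schlegel [7] compared upper and lower bounds on the average degree of a biconnected component. Àlvarez and Messegué [2] and Bilò and Lenzner [3] used the orientation of min cycles. Dippel and Vetta [6] proved that all equilibria are trees for $\alpha>2n$.

For the max-distance game, Demaine et al. [4] showed that cycles in equilibria have length at least $\alpha+2$. Wang [9] combined the degree and min-cycle methods to reach $\alpha>19$, and bounded the price of anarchy of tree equilibria by $3$. Schlegel [8] recently showed, using non-strict equilibria, that the price of anarchy is unbounded at $\alpha=1$. He records $19$ as the best known tree bound.

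We borrow several tools. The decomposition into sets $S(v)$ and the idea of jumping over vertices of degree two come from [7, 9]. Lemma 1 extends [9, Lemma 1], and Lemma 4 is known [3, 9]. Lemmas 9 and 10 adapt [9, Lemmas 3 and 6] to approximate equilibria. In place of average-degree bounds, we view an agent that buys two edges from the vertex farthest from it. For Theorem 1, we also reshape the network by harmless swaps. All the facts we need are proved below.

## 3 Game Model

Each agent $v\in V$, where $|V|=n$, chooses a set $s_v\subseteq V\setminus\{v\}$ and buys an undirected edge to each member. We write $v\to w$ if $w\in s_v$. Let $d$ be the distance in the resulting graph $G$. The cost of $v$ is
$$\alpha|s_v|+D(v),\qquad D(v)=\max_{u\in V}d(v,u),$$
where $\alpha>0$. We call $D(v)$ the *usage cost*. It differs by at most one between neighbors. Primed symbols $d',D'$ refer to the graph after a deviation. The *social cost* is the sum of all agents' costs.

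For $\varepsilon\ge0$, a profile is an *$\varepsilon$-equilibrium* if no agent can lower its cost by more than $\varepsilon$. A *(Nash) equilibrium* is a $0$-equilibrium. A deviation is *neutral* if it leaves the deviator's cost unchanged. An equilibrium is *non-transient* if every profile reachable from it by neutral deviations is an equilibrium. It is *strict* if every deviation raises the deviator's cost. Strict equilibria are non-transient.

A *network* is a profile whose graph is connected and in which no edge is bought twice. Every $\varepsilon$-equilibrium with $\varepsilon<\alpha$ is a network.

A *biconnected component* $H$ is a maximal $2$-connected subgraph with at least three vertices. Paths between its vertices stay in $H$. Deleting the edges of $H$ splits a network into components $S(v)$, one for each $v\in V(H)$. Put $h(v)=\max_{u\in S(v)}d(v,u)$. For $t\in V(H)$ and $u\in S(v)$ we have $d(t,u)=d(t,v)+d(v,u)$, so
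$$D(t)=\max_{v\in V(H)}\bigl(d(t,v)+h(v)\bigr).\tag{1}$$
We write $r$ and $M$ for the minimum and maximum of $D$ on $V(H)$. A *peak* is a vertex of $H$ with usage cost $M$.

A cycle is a *min cycle* if distances along it equal distances in $G$. It is *directed* if each of its vertices buys exactly one of its edges.

## 4 Equilibrium Graphs

Subsection 4.1 collects the basic deviations. Subsections 4.2 and 4.3 show that harmless swaps can shrink any biconnected component until some agent can save an edge. These three subsections do not involve $\alpha$. Subsection 4.4 treats $\varepsilon$-equilibria, and Subsection 4.5 derives the theorems.

### 4.1 Deviations and Short Cycles

**Definition 1 (Swap, Saving).** In a *swap*, an agent $v$ replaces an edge $v\to w$ by an edge to a non-neighbor $w'$. The swap is *free* if $D'(v)\le D(v)$. It is a *slide* if $w'$ is adjacent to $w$, and it is *inside $H$* if $v,w,w'\in V(H)$. A *saving* is a deviation, resulting in a network, in which $v$ buys fewer edges and $D'(v)\le D(v)+1$. A network is *lean* if it admits no saving.

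A free swap turns a network into a network. For $\alpha>1$ every saving is strictly profitable, so all equilibria are lean.

**Definition 2 (Essential Edge).** An edge $v\to w$ is *essential for $b$* if every shortest $b$–$w$ path contains $v$. Otherwise it is *inessential for $b$*.

If $v\to w$ is essential for $b$, then $d(b,w)=d(b,v)+1$, and no other edge entering $w$ is essential for $b$. The edge is inessential exactly when $b\ne v$ and $d_{G-v}(b,w)\le d(b,v)+1$.

**Lemma 1.** Let $a\ne b$ be vertices of a network, let $X\subseteq s_a$, and let $\lambda\ge0$ satisfy
$$d_{G-a}(b,x)\le d(b,a)+1+\lambda\qquad\text{for all }x\in X.$$
Suppose that $a$ drops its edges to $X$ and then buys $ab$, unless it is still adjacent to $b$. Then $D'(a)\le D(b)+1+\lambda$.

*Proof.* Take a shortest path from $b$ to a vertex $u\ne a$. If it avoids $a$, then $d'(a,u)\le1+d(b,u)$. Otherwise let $x$ follow $a$ on it. If $x\notin X$, the part from $a$ to $u$ survives. If $x\in X$, then
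$$d'(a,u)\le1+d_{G-a}(b,x)+d(x,u)\le1+d(b,u)+\lambda.\qquad∎$$

Taking $\lambda=0$ gives three rules.

**Corollary 1.** Let $v\to w$ be inessential for $b$.

- (a) If $D(b)<D(v)$ and $b$ is not adjacent to $v$, then swapping $v\to w$ to $b$ is free.
- (b) If $D(b)\le D(v)$ and $b\ne w$ is adjacent to $v$, then $v$ has a saving.
- (c) If $D(b)\le D(v)$ and $v$ buys a second edge inessential for $b$, then $v$ has a saving.

**Lemma 2.** If sliding $v\to w$ to $w'$ is not free, there is a vertex $u$ such that $d(v,u)=d(w',u)=D(v)$ and every shortest $v$–$u$ path starts with $vw$. In particular, the slide is free if $D(w')<D(v)$, or if $v$ has a neighbor $z\ne w$ with $D(z)<D(v)$.

*Proof.* Choose $u$ with $d'(v,u)>D(v)$. No shortest $v$–$u$ path survives, so all of them start with $vw$. Since $d'(v,u)\le2+d(w,u)=d(v,u)+1$, we have $d(v,u)=D(v)$.

Also $d(w',u)\le d(w,u)+1=D(v)$. If this inequality were strict, a shortest $w'$–$u$ path would avoid $v$ and give $d'(v,u)\le D(v)$. Finally, a neighbor $z$ as in the statement would lie on a shortest $v$–$u$ path starting with $vz$. ∎

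**Lemma 3.** A lean network has no cycle of length $3$ or $4$.

*Proof.* Dropping an edge of a triangle is a saving.

Given a $4$-cycle, choose $v$ with the largest usage cost among the buyers of its edges. Write the cycle as $v,w,u,z$ with $v\to w$. The path $z,u,w$ shows that $v\to w$ is inessential for $z$, so $D(z)>D(v)$ by Corollary 1(b). Hence $z$ buys no edge of the cycle. It follows that $v\to z$, $u\to z$ and $D(u)\le D(v)$. Both $v\to w$ and $v\to z$ are inessential for $u$, so Corollary 1(c) gives a saving. ∎

**Lemma 4 ([3, 9]).** Every edge of a biconnected component lies on a min cycle.

*Proof.* Let $C$ be a shortest cycle through the edge $e$. Then $C-e$ is a shortest path in $G-e$. Take a shortest path in $G$ between two vertices of $C$, and split it at $e$ if it uses $e$. Each piece has both ends on $C$, so it can be replaced by a subpath of $C-e$ that is no longer. Thus $C$ is a min cycle. ∎

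### 4.2 Vertices of Largest Usage Cost

In this subsection, $H$ is a biconnected component of a lean network. We show that a peak buys few edges, and that a peak of degree two lets us make progress.

**Lemma 5.** A peak buys at most one edge of $H$.

*Proof.* Let $a$ be a peak, and choose $b\in V(H)$ with $d(a,b)+h(b)=M$. By (1), every $t\in V(H)$ satisfies $d(t,b)\le d(a,b)$. Hence all edges of $H$ bought by $a$ are inessential for $b$. Since $D(b)\le D(a)$, Corollary 1(c) allows at most one. ∎

**Lemma 6.** If some peak has degree $2$ in $H$, there is a free swap inside $H$ after which either $V(H)$ no longer induces a $2$-connected graph, or the network is not lean.

*Proof.* Let $w$ be that peak, with neighbors $v,w'$ in $H$. By Lemma 5 we may assume $v\to w$. By Lemma 3, $v$ and $w'$ are not adjacent. If sliding $v\to w$ to $w'$ is free, we are done, because $w$ is left with one neighbor in $V(H)$.

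Otherwise take $u$ from Lemma 2. Both $v$ and $w'$ are farther from $u$ than $w$ is, so $u\in S(w)$. Therefore
$$h(w)\ge D(v)-1\ge M-2.$$
By (1), all of $H$ lies within distance $2$ of $w$. By Lemmas 3 and 4, $w$ then lies on a min cycle $v,w,w',t',t$ of length $5$. Applying (1) to $t$ and $t'$ gives $D(t)=D(t')=M$ and $h(w)=M-2$. Hence $D(v)=M-1$.

If $t'\to t$, slide this edge to $v$. If $t\to t'$, slide it to $w'$. Either slide is free by the last sentence of Lemma 2. It creates a $4$-cycle, so the new network is not lean. ∎

### 4.3 Vertices That Buy Two Edges

The next lemma is the key step. Once an agent $a$ has attracted all the edges that others can freely swap to it, $a$ can slide its own edges freely.

**Lemma 7.** Let $H$ be a biconnected component of a lean network, and suppose that all peaks have degree at least $3$ in $H$. Let $a\to x$ and $a\to y$ be distinct edges of $H$. Suppose that no agent has a free swap inside $H$ whose new edge goes to $a$. Then every slide of $a\to x$ is free.

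*Proof.* The assumptions and Corollary 1(a),(b) give:

$$\text{if $v\to w$ is an edge of $H$, inessential for $a$, with $w\ne a$, then } D(v)\le D(a).\tag{2}$$

Let $z$ be any peak. By Lemma 5, $z\ne a$ and at least two edges of $H$ enter $z$. One of them, say $z^-\to z$, is inessential for $a$. Thus $z^-\ne a$, and $D(z^-)\le D(a)$ by (2). It follows that $M\le D(a)+1$, so every non-peak of $H$ has usage cost at most $D(a)$.

Let $X$ be the set of $t\in V(H)\setminus\{a\}$ such that all shortest $a$–$t$ paths start with $ax$. Suppose some slide of $a\to x$ is not free. Take $u$ from Lemma 2, and let $b\in V(H)$ satisfy $u\in S(b)$. Then $d(a,u)=D(a)$ and $b\in X$. Put $\rho=d(a,b)$.

If $t\in V(H)\setminus\{a\}$ has $D(t)\le D(a)$, then $d(t,u)\le d(a,u)$. Hence $d(t,b)\le\rho$, and a shortest $t$–$b$ path avoids $a$. Apply this to $t=y$ if $y$ is not a peak, and to $t=y^-$ if it is. In both cases there is a $b$–$y$ path $P$ in $H-a$ of length at most $\rho+1$.

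Since $b\in X$ and $y\notin X$, the path $P$ has an edge $pq$ with $p\in X$ and $q\notin X$. Fix a shortest $a$–$q$ path $Q$ that does not start with $ax$. It avoids $p$, because $p\in X$. Also $d(a,q)\ge d(a,p)$, since otherwise $Q$ would extend to a shortest path to $p$. We now check three facts.

1. *The edge $a\to y$ is inessential for both $p$ and $q$.* For every $t$ on $P$,
$$d_{G-a}(t,y)\le\rho+1-d(b,t)\le d(t,a)+1.$$
2. *The edge $a\to x$ is inessential for both $p$ and $q$.* Indeed, $d_{G-a}(p,x)=d(p,a)-1$, and so $d_{G-a}(q,x)\le d(p,a)\le d(q,a)$.
3. *The edge $pq$ is inessential for $a$, whoever buys it.* If $p\to q$, this is shown by $Q$. If $q\to p$, it follows from $d(a,q)\ge d(a,p)$.

Let $t\in\{p,q\}$ be the buyer of $pq$. By fact 3 and (2), $D(t)\le D(a)$. By facts 1 and 2 and Corollary 1(c), $a$ has a saving. This contradicts leanness. ∎

**Lemma 8.** From every network with a cycle, at most $n^3$ free swaps lead to a network that is not lean.

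*Proof.* We work in phases and stop as soon as the network is not lean. Each phase uses only free swaps inside one biconnected component $H$.

After such a swap, $V(H)$ still induces a connected graph, because the network is connected and the sets $S(v)$ are untouched. This graph still has at least $|V(H)|$ edges, so it has a cycle. If it is $2$-connected, we keep calling it $H$. If not, it contains a biconnected component with fewer vertices, and we start a new phase with that component. There are therefore at most $n$ phases.

During a phase, the number of edges of $H$ bought by each agent is constant. If some agent buys at least two, fix one such agent $a$ for the whole phase. Let $L$ be the current length of a shortest cycle of $H$ containing an edge bought by $a$. At each step, apply the first rule that fits.

1. If a peak has degree $2$ in $H$, make the swap of Lemma 6. This ends the phase or the whole process.
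2. Otherwise $H$ has a vertex of degree at least $3$, so $|E(H)|>|V(H)|$ and $a$ exists. If some agent has a free swap inside $H$ to $a$, make it. This increases $\deg_H(a)$.
3. Otherwise take a cycle $a,x,x',\dots$ of length $L$ in $H$ with $a\to x$. By Lemma 3, $x'$ is not adjacent to $a$. Slide $a\to x$ to $x'$, which is free by Lemma 7. This keeps $\deg_H(a)$ and decreases $L$.

While the phase continues, the pair $(\deg_H(a),-L)$ increases lexicographically. Hence a phase has at most $n^2$ steps. ∎

### 4.4 Cycles in Approximate Equilibria

Put $k=\lfloor\varepsilon\rfloor+1$. Throughout this subsection, $G$ is an $\varepsilon$-equilibrium with $\alpha>\varepsilon+5k-2$, and $H$ is a biconnected component of $G$. Since usage costs are integers, two rules hold.

- **(R1)** No agent can lower its usage cost by $k$ or more without buying more edges.
- **(R2)** An agent that deviates to fewer edges raises its usage cost by at least $5k-1$.

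Lemma 1 and (R1) give:
$$\text{if $v\to w$ is inessential for $b$, then } D(v)\le D(b)+k.\tag{3}$$
Dropping an edge of a cycle of length $g$ raises distances by at most $g-2$. So by (R2), every cycle has length at least $5k+1$.

**Lemma 9.** Every min cycle is directed. Hence $H$ is strongly connected under $\to$, and each of its vertices buys an edge of $H$.

*Proof.* If a min cycle $v_0,\dots,v_{g-1}$ is not directed, we may assume that $v_0$ buys both of its cycle edges. For $i\in\{\lfloor g/2\rfloor,\lfloor g/2\rfloor+1\}$ we have $|g-2i|\le2$. The two arcs of the cycle therefore show that both edges are inessential for $v_i$.

The edge joining these two vertices $v_i$ is inessential for $v_0$, whoever buys it. By (3), its buyer $b$ has $D(b)\le D(v_0)+k$. By Lemma 1, $v_0$ can replace its two edges by at most one while raising its usage cost by at most $k+1$. This contradicts (R2). The last sentence of the lemma follows from Lemma 4. ∎

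**Lemma 10.** For distinct $c,w\in V(H)$ there is $s\in V(H)$ with
$$d(c,s)=d(c,w)+d(w,s)\quad\text{and}\quad D(s)\le D(c)+k.$$
Moreover, $M\le r+2k$.

*Proof.* Among the vertices of $H$ satisfying the equality, choose $s$ farthest from $c$. An edge of $H$ bought by $s$ is inessential for $c$, since otherwise its other end would be a better choice. Now apply (3).

For the second claim, let $D(c)=r$ and let $v\to w$ be an edge of $H$ bought by a peak $v$. If it is inessential for $c$, then $M\le r+k$. Otherwise $d(c,w)=d(c,v)+1$, and we choose $s$ as above. A shortest $s$–$w$ path stays at distance at least $d(c,w)$ from $c$, so it avoids $v$. By (3), $M\le D(s)+k\le r+2k$. ∎

**Lemma 11.** If $a$ buys at least two edges of $H$, then $D(a)=r$ and $M=r+2k$.

*Proof.* By Lemma 10, it suffices to refute $M\le D(a)+2k-1$. Assume this inequality. Choose $b\in V(H)$ with $d(a,b)+h(b)=D(a)$, and put $\rho=d(a,b)$. By (1), all of $H$ lies within distance $\rho+2k-1$ of $b$.

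Let $a\to x$ be an edge of $H$. Walk $2k$ steps from $a$ along a min cycle, starting with $ax$, and call the last vertex $t$. Then $d(a,t)=2k$. Consequently $b\ne a$, and a shortest $b$–$t$ path avoids $a$. Thus
$$d_{G-a}(b,x)\le(\rho+2k-1)+(2k-1)=\rho+1+(4k-3).$$

Let $s$ be given by Lemma 10 for $c=a$ and $w=b$. A shortest $s$–$b$ path avoids $a$, so $d_{G-a}(s,x)\le d(s,a)+1+(4k-3)$ for every such $x$. By Lemma 1, $a$ can replace two edges by at most one with
$$D'(a)\le D(s)+4k-2\le D(a)+5k-2.$$
This contradicts (R2). ∎

**Lemma 12.** $H$ is a directed cycle.

*Proof.* Otherwise some vertex buys two edges of $H$. By Lemma 11, $M=r+2k$, and every vertex of $H$ with usage cost above $r$ buys exactly one edge of $H$. Every directed cycle of $H$ then contains a vertex of usage cost $r$. Otherwise no directed path in $H$ could leave the cycle, contrary to strong connectivity.

Let $C:w_0\to w_1\to\cdots$ be a min cycle of $H$ through a peak $w_0$. Let $i$ be the first index with $D(w_i)=r+k$. By (3), for $0\le j<i$ the edge $w_j\to w_{j+1}$ is essential for every vertex of usage cost $r$.

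We claim that each of $w_1,\dots,w_i$ has degree $2$ in $H$. Each buys exactly one edge of $H$. Suppose that a second edge of $H$ enters $w_{j+1}$, and take a min cycle through it. This cycle is directed, so it avoids $w_j$, whose only bought edge in $H$ also enters $w_{j+1}$. It contains a vertex of usage cost $r$, for which $w_j\to w_{j+1}$ is then inessential. This contradiction proves the claim.

Choose $c$ on $C$ with $D(c)=r$. Then
$$\lfloor|C|/2\rfloor\ge d(c,w_i)=d(c,w_0)+i\ge2k+i.$$
Applying (1) to a vertex of $C$ opposite $w_j$ gives $h(w_j)\le M-(2k+i)=r-i$.

Now let $w_0$ swap $w_0\to w_1$ to $w_{i+1}$. Put $W=S(w_1)\cup\dots\cup S(w_i)$. For $u\in S(w_j)$ with $1\le j\le i$,
$$d'(w_0,u)\le1+(i+1-j)+(r-i)\le r+1.$$
For $u\notin W$, a shortest $w_i$–$u$ path leaves $W$ for the last time by stepping to $w_0$ or $w_{i+1}$. The rest of that path survives, so $d'(w_0,u)\le D(w_i)=r+k$. Hence $D'(w_0)\le M-k$, contradicting (R1). ∎

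### 4.5 Tree Equilibria and Price of Anarchy

**Theorem 1.** For $\alpha>1$, every non-transient equilibrium is a tree. More precisely, from any equilibrium with a cycle, at most $n^3$ neutral swaps lead to a non-equilibrium.

The bound is optimal. For every $\alpha\le1$, there is a non-transient equilibrium with a cycle on three agents. For $1/2<\alpha<1$, there is a strict one for every $n\ge9$.

*Proof.* Let $\alpha>1$, and apply Lemma 8 to an equilibrium with a cycle. The last network is not lean, so it is not an equilibrium. Stop at the first non-equilibrium in the sequence. Every swap up to that point was free and was made in an equilibrium, so it was neutral.

For $\alpha<1$, the directed triangle is strict: an agent pays $\alpha+1$, and its alternatives cost $2$, $\alpha+2$ and $2\alpha+1$.

For $\alpha=1$, consider any network on three vertices. All strategies of an agent that keep the profile a network have the same cost, since degree plus usage cost always equals $3$. All other strategies cost more. So every such network is an equilibrium, and neutral deviations lead only to networks. Thus the triangle is non-transient.

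Finally, let $1/2<\alpha<1$ and $n\ge9$. Take a directed triangle in which each corner also buys edges to at least two leaves of its own.

- A corner has usage cost $2$ and must keep its leaf edges. Dropping its triangle edge, or replacing it by any other single edge, gives usage cost $3$. With extra edges it can gain only $1$, and this takes at least four of them.
- A leaf has usage cost $3$. It needs at least two edges to reach usage cost $2$, and at least seven to reach $1$.

Every deviation is therefore strictly worse. ∎

The directed $5$-cycle shows that non-transience is needed. Each agent pays $\alpha+2$. It would pay $4$ with no edge, at least $\alpha+2$ with one, and at least $2\alpha+1$ with more. So the cycle is an equilibrium for $1<\alpha\le2$.

Alternating Lemma 8 with savings gives a statement about all networks, including transient equilibria.

**Corollary 2.** For $\alpha>1$, every network with $m$ edges can be turned into a tree by at most $(m-n+1)(n^3+1)$ deviations, none of which raises the deviator's cost.

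**Theorem 2.** For $\varepsilon\ge0$ and $\alpha>3+\varepsilon+5\lfloor\varepsilon\rfloor$, every $\varepsilon$-equilibrium is a tree. For $\alpha=3+\varepsilon+3\lfloor\varepsilon\rfloor$, some $\varepsilon$-equilibrium has a cycle.

*Proof.* Put $k=\lfloor\varepsilon\rfloor+1$, so that the first hypothesis reads $\alpha>\varepsilon+5k-2$. Suppose that there is a biconnected component. By Lemma 12, it is a directed cycle $w_0\to\dots\to w_{g-1}\to w_0$. Label it so that $h$ attains its maximum $h^*$ at $w_{\lfloor g/2\rfloor}$. Then $D(w_0)=\lfloor g/2\rfloor+h^*$.

Dropping $w_0\to w_1$ gives usage cost at most $g-1+h^*$, so (R2) implies $\lfloor g/2\rfloor\ge5k-1$. Instead, swap this edge to $w_{2k+1}$. The new cycle has length $g-2k$, and $w_1,\dots,w_{2k}$ lie within distance $2k+1\le\lfloor g/2\rfloor-k$ of $w_0$. Thus $D'(w_0)\le D(w_0)-k$, contradicting (R1).

For the second claim, $\alpha=\varepsilon+3k$. Take the directed cycle of length $6k+1$, where each agent pays $\alpha+3k$.

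- With no edge, an agent pays $6k$ and gains exactly $\varepsilon$.
- With one edge, it reaches at most $\ell+(2\ell-1)$ other agents within distance $\ell\ge1$. Its usage cost is therefore at least $2k+1$, and it gains at most $k-1\le\varepsilon$.
- With two or more edges, it pays at least $2\alpha+1>\alpha+3k$. ∎

**Lemma 13.** A non-transient tree equilibrium has diameter at most $4$.

*Proof.* A free swap in such an equilibrium is neutral, so it yields another non-transient tree equilibrium. By Lemma 1, every tree equilibrium satisfies:
$$\text{if $p$ buys the first edge of the path from $p$ to $b$, then } D(p)\le D(b)+1.\tag{4}$$

Suppose that $v_0,\dots,v_\Delta$ is a longest path and $\Delta\ge5$. Then $D(v_i)=\max\{i,\Delta-i\}$, and all neighbors of $v_1$ except $v_2$ are leaves. By (4) with $p=v_0$ and $b=v_2$, we must have $v_1\to v_0$.

Suppose that $v_2\to v_1$. Sliding this edge to $v_0$ keeps $v_1$ and its leaves within distance $3$ of $v_2$, so the slide is free. Afterwards $D'(v_1)\ge\Delta$ and $D'(v_2)=\Delta-2$, contradicting (4). Hence $v_1\to v_2$. Now (4) with $p=v_1$ and $b=v_3$ forces $\Delta=5$.

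Slide $v_1\to v_2$ to $v_3$, which is free by Lemma 2. If $v_1$ and $v_3$ were the only non-leaf neighbors of $v_2$, this lowers $D(v_1)$ from $4$ to $3$, which is impossible. Otherwise the new tree again has diameter $5$ and central edge $v_2v_3$, and $v_2$ has fewer non-leaf neighbors. Repeating the argument leads to the impossible case. ∎

**Theorem 3.** Let $\alpha>1$ and $n\ge4$. Every non-transient equilibrium is a tree of diameter at most $4$, and its social cost is less than $\frac{\alpha+4}{\alpha+2}$ times the optimum. For fixed $\alpha$, strict equilibria approach this ratio as $n\to\infty$.

*Proof.* The first claim combines Theorem 1 and Lemma 13. If the diameter is $4$, the usage costs along a longest path are $4,3,2,3,4$. If it is smaller, all usage costs are at most $3$. In both cases the social cost is at most $(n-1)(\alpha+4)$.

The star, with social cost $(n-1)(\alpha+2)+1$, is optimal [4]. To see this, suppose that a connected graph has $q$ vertices of usage cost $1$. Its usage costs sum to at least $2n-q$. Since $n\ge4$, it has at least $n-1+\max\{q-1,0\}$ edges. As $\alpha>1$, its social cost is at least that of the star. This proves the upper bound.

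For $n\ge10$, take a root with three children. Distribute the remaining vertices as leaves, at least two per child, and let parents buy all edges.

- The root needs an edge into each branch. Any other choice of three such edges raises its usage cost to $3$. With more edges it gains at most $1$.
- Every other agent must keep its edges. With $j\ge1$ additional edges, it lowers its usage cost by at most $j$. For $j=1$, a leaf remains at distance at least $3$ from the leaves of an untouched branch. The remaining cases hold because usage cost $1$ requires at least three additional edges.

This equilibrium is therefore strict. Its social cost is $(n-1)\alpha+4n-5$, which gives the claimed limit. ∎

## 5 Conclusion

In the max-distance game, the tree conjecture for non-transient equilibria holds exactly when $\alpha>1$. In that range these equilibria have diameter at most $4$, and their price of anarchy tends to $(\alpha+4)/(\alpha+2)$. Trees are also forced among $\varepsilon$-equilibria, at a price that grows linearly with $\varepsilon$.

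Two questions remain open. The bounds in Theorem 2 agree for $\varepsilon<1$ but leave a gap for larger $\varepsilon$. Also, we do not bound the cost of transient equilibria for $1<\alpha\le3$. Since the price of anarchy is unbounded at $\alpha=1$ [8], it would be interesting to know whether it is bounded at every larger price.
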